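\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Nm}{\langle\mathcal{N}_m\rangle}
\begin{document}

\title{The Mean Number of Minima of a Random Landscape across the Glass Transition:\\ a Short Proof from Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the large-$N$ asymptotics found by Fyodorov and Nadal for the mean number of minima of a smooth stationary isotropic Gaussian field in an $N$-dimensional parabolic well of curvature $\mu$. For fixed $\mu>\mu_c$ the mean tends to one. For fixed $0<\mu<\mu_c$ we obtain it up to a factor $1+o(1)$. For $\mu/\mu_c=1+\delta N^{-1/3}$ with $\delta$ fixed it converges to an explicit multiple of the Laplace transform of the Tracy-Widom density; the saddle-point expression in the original preprint is an approximation to this limit. The proof rests on log-concavity and integration by parts. It quotes no large deviation expansion and no local law, and the only random matrix limit theorem it uses is convergence to the Tracy-Widom distribution.
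\end{abstract}

\maketitle

A random function of many variables may have a single valley or exponentially many, and counting its minima is the most direct way to tell the two situations apart. For Gaussian functions the Kac-Rice formula~\cite{AW} turns the mean count into the average of a random determinant. When the covariance is isotropic the matrix involved is a shifted member of the Gaussian Orthogonal Ensemble (GOE), a fact which underlies the study of glassy landscapes in~\cite{F04,BD,FW} and of spherical spin glasses in~\cite{ABC}; see~\cite{F13} for a review.

The model considered here is
\begin{equation}\label{model}
\mathcal H(\mathbf x)=\frac{\mu}{2}|\mathbf x|^2+V(\mathbf x),\qquad
\av{V(\mathbf x)V(\mathbf y)}=Nf\!\left(\frac{|\mathbf x-\mathbf y|^2}{2N}\right),\qquad \mathbf x,\mathbf y\in\mathbb R^N,
\end{equation}
where $\mu>0$, the field $V$ is centred Gaussian, and $f$ is a fixed smooth function on $[0,\infty)$ with $f'(0)<0<f''(0)$. Let $\mathcal N_m$ be the number of local minima of $\mathcal H$, and put
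\[
\mu_c=\sqrt{f''(0)},\qquad m=\mu/\mu_c,\qquad \Sigma(m)=-\ln m-\frac{m^2}{2}+2m-\frac32 .
\]
The function $\Sigma$ was identified in~\cite{FW} as the complexity of minima for $m<1$. Fyodorov and Nadal~\cite{FN} went beyond the exponential scale and described $\Nm$ on both sides of the transition and inside it. With $\mathcal F_1$ denoting the GOE Tracy-Widom distribution function, the result is as follows.

\medskip\noindent{\bf Theorem.} {\it For the model (\ref{model}), as $N\to\infty$:

(i) If $m>1$ is fixed, then $\Nm\to1$, with an error exponentially small in $N$.

(ii) If $m=1-u\in(0,1)$ is fixed, then $\Nm=e^{S_N+o(1)}$, where
\begin{align}
S_N={}&N\Sigma(m)+\frac{4\sqrt2}{3}u^{3/2}N^{1/2}-\frac23\,(2u)^{3/4}N^{1/4}+\frac{23}{32}\ln\big(uN^{1/3}\big)-2+2m+\frac{m^2}{4}+\kappa,\label{SN}\\
\kappa={}&\frac{137}{96}\ln2+\frac12\ln\pi+\frac12\zeta'(-1).\nonumber
\end{align}

(iii) If $m=1+\delta N^{-1/3}$ with $\delta\in\mathbb R$ fixed, then}
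\begin{equation}\label{shape}
\Nm\to\mathcal N(\delta)=2e^{-\delta^3/3}\int_{-\infty}^{\infty}e^{\delta x}\mathcal F_1'(x)\,dx .
\end{equation}

One point differs from the preprint version of~\cite{FN}, where the integral in (\ref{shape}) is replaced by its Gaussian saddle-point value. At fixed $\delta$ there is no large parameter to justify that step, and we check at the end that it changes the answer. The exact limit is (\ref{shape}); compare the treatment of the critical region in~\cite{F13}.

The derivation in~\cite{FN} inserts into an exact integral the expansions of the left~\cite{BEMN} and right~\cite{BN} tails of the largest GOE eigenvalue. For (i) there is a rigorous route through precise asymptotics of the mean eigenvalue density~\cite{BCNS,XZ}. The hard part is (ii). There the integral is dominated by points so close to the spectral edge that the rigorous expansion at a macroscopic distance from it~\cite{BG} does not apply. A sufficiently uniform expansion was recently proved by Duan~\cite{Duan}, for every $\beta$-ensemble with Gaussian weight and to all orders. Its main estimate is built from a local law, a lower bound on the probability of the conditioning, particle counts on dyadic scales, and a multiscale bound on an inverse Hessian. Liu and Zhang~\cite{LZ} treat the Laguerre analogue by combining~\cite{BG} with positive association.

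Our purpose is to show that the theorem needs none of this machinery. Part (i) follows from the exact value of the signed count of stationary points, without computing any tail. Part (ii) only involves walls at a distance of order one or more from the edge, in the units used below. There the plain Poincar\'e inequality gives a rough fluctuation bound, which a single use of the loop equation makes sharp. Finally, log-concavity justifies passing to the limit under the integral in both (ii) and (iii), with no tail estimates.

We first list the results taken from the literature, besides the Kac-Rice formula and the Stirling and Barnes asymptotics. Normalize the GOE by the density $\propto e^{-\frac12{\rm tr}M^2}$, and let $P_n(y)$ be the probability that $\lambda_{\max}\le y$ for an $n\times n$ matrix.

(a) The eigenvalue density is $Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i^2/2}$, and Selberg's integral gives~\cite{Mehta}
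\[
Z_n=2^{3n/2}\prod_{j=1}^n\Gamma\Big(1+\frac j2\Big),\qquad
B_n:=\frac1{Z_n}\int_{\mathbb R_+^n}\prod_{i<j}|x_i-x_j|\,e^{-\sum x_i}dx=(2\pi)^{-n/2}\prod_{j=1}^n\Gamma\Big(\frac{j+1}2\Big).
\]

(b) Marginals of log-concave functions are log-concave~\cite{Prekopa}. A probability density equal to $e^{-|x|^2/2}$ times a log-concave function satisfies the Poincar\'e inequality ${\rm Var}\,F\le\av{|\nabla F|^2}$~\cite{BL}.

(c) If $F$ is an $L$-Lipschitz function of the ordered GOE eigenvalues, then $\av{e^{t(F-\av F)}}\le e^{t^2L^2/2}$ for real $t$. This is Gaussian concentration together with the Hoffman-Wielandt inequality~\cite{AGZ}.

(d) For every $x$, $P_n\big(\sqrt{2n}+x/(\sqrt2n^{1/6})\big)\to\mathcal F_1(x)$~\cite{TW}. Here $\mathcal F_1'=\frac12\mathcal F_1\,(q+\int_x^\infty q^2)$, where $q>0$ solves $q''=xq+2q^3$ with $q\sim{\rm Ai}$ at $+\infty$~\cite{HM}. In particular $e^{\delta x}\mathcal F_1'(x)$ is positive, and it is integrable for every $\delta$, because $\mathcal F_1'\sim\frac12{\rm Ai}$ at $+\infty$ and $\ln\mathcal F_1(x)\sim-|x|^3/24$ at $-\infty$.

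The density in (a) is log-concave on the convex set $\lambda_1<\dots<\lambda_n$. Hence $P_n'$ and $P_n$ are log-concave by (b), an observation exploited in~\cite{BKM}. We use it through the following standard fact; log-concavity serves a similar purpose in~\cite{LZ}.

\medskip\noindent{\bf Lemma 1.} {\it If positive log-concave functions $g_N$ on $\mathbb R$ converge pointwise to a positive integrable function $g$, then $\int g_N\to\int g$.}
\medskip

Indeed, the concave functions $\ln g_N$ converge uniformly on compact intervals. Choose $a<0<b$ with $g(a),g(b)<g(0)/2$. For large $N$ the same inequalities hold for $g_N$, so concavity gives $g_N(x)\le g_N(0)2^{-x/b}$ for $x\ge b$ and $g_N(x)\le g_N(0)2^{-x/a}$ for $x\le a$. Dominated convergence proves the lemma.

We begin the proof of the theorem by rederiving the exact formula of~\cite{FN}, a close relative of which appears in~\cite{ABC}. By stationarity the gradient and the Hessian of $V$ at a point are independent. The Hessian has covariance $(\mu_c^2/N)(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Thus the Hessian of $\mathcal H$ has the law of $\mu_c\sqrt{2/N}\,(Y-M)$, where $M$ is an $N\times N$ GOE matrix and $Y$ is an independent Gaussian scalar of mean $\eta=m\sqrt{N/2}$ and variance $1/2$. The density of $\nabla V$ at $-\mu\mathbf x$ integrates over $\mathbf x$ to $\mu^{-N}$, so the Kac-Rice formula reads
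\begin{equation}\label{KR}
\Nm=\eta^{-N}\av{K(Y)},\qquad K(y)=\av{\det(y-M)\,\mathbf 1_{\lambda_{\max}(M)<y}} .
\end{equation}
From now on $n=N+1$. Let $\rho_n$ be the mean eigenvalue density of the $n\times n$ GOE, of total mass $n$. Fixing one eigenvalue at $y$ in (a) gives
\[
P_n'(y)=\frac{e^{-y^2/2}K(y)}{\sqrt2\,\Gamma(n/2)},\qquad \rho_n(y)=\frac{e^{-y^2/2}\av{|\det(y-M)|}}{\sqrt2\,\Gamma(n/2)} .
\]
Insert the density $\pi^{-1/2}e^{-(y-\eta)^2}$ of $Y$ in (\ref{KR}) and write the exponent in terms of $y-\sqrt{2N}$. This yields
\begin{equation}\label{exact}
\Nm=a_Ne^{N\Sigma(m)}\int W(y)P_n'(y)\,dy,\qquad
\ln W(y)=(m-1)\sqrt{2N}\,(y-\sqrt{2N})-\tfrac12(y-\sqrt{2N})^2,
\end{equation}
where $a_N=\sqrt{2/\pi}\,\Gamma(n/2)(2e/N)^{N/2}\to2$. The integrand is positive and log-concave. In the same calculation, replacing $K(y)$ by $\av{|\det(y-M)|}$ replaces $P_n'$ by $\rho_n$.

{\it Consider first the simple phase $m>1$.} In the permutation expansion of $\av{\det(y-M)}$ only involutions survive, each fixed point giving $y$ and each transposition $-1/2$. So this average equals $\av{(y+i\xi)^N}$, with $\xi$ an independent centred Gaussian of variance $1/2$. The law of $Y-\eta+i\xi$ is rotation invariant, whence $\av{\det(Y-M)}=\eta^N$. (This is the familiar statement that the signed count of stationary points is one.) Comparing with (\ref{KR}),
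\begin{equation}\label{euler}
|\Nm-1|\le\eta^{-N}\av{J(Y)},\qquad J(y)=\av{|\det(y-M)|\,\mathbf 1_{\lambda_{\max}(M)\ge y}} .
\end{equation}
Since $\Sigma(1)=0$ and $\Sigma'(m)=-(m-1)^2/m$, we can fix $\epsilon>0$ with $\Sigma(m)+4\epsilon(m-1)<0$. Put $\tau=\epsilon\sqrt{2N}$. By the version of (\ref{exact}) with $\rho_n$, the range $Y\le\sqrt{2N}+2\tau$ contributes at most $na_Ne^{N[\Sigma(m)+4\epsilon(m-1)]}$ to (\ref{euler}), which is exponentially small.

For $y>\sqrt{2N}+2\tau$ we use the usual truncated logarithm $F=\sum_i\ln\max(|y-\lambda_i|,\tau)$. Its Lipschitz constant is at most $\sqrt N/\tau$, so (c) and Jensen's inequality give $\av{e^{2F}}\le e^{1/\epsilon^2}\av{e^F}^2$. The event $E=\{\lambda_{\max}(M)>\sqrt{2N}+\tau\}$ has exponentially small probability, because $\lambda_{\max}$ is $1$-Lipschitz and its median is $\sqrt{2N}+o(1)$ by (d). By Cauchy-Schwarz,
\[
J(y)\le\av{e^F\mathbf 1_E}\le\theta_N\av{e^F},\qquad K(y)\ge\av{e^F\mathbf 1_{E^c}}\ge(1-\theta_N)\av{e^F},
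\]
with $\theta_N$ exponentially small and independent of $y$. This range therefore contributes at most $\theta_N\Nm/(1-\theta_N)$ to (\ref{euler}), and (i) follows.

{\it We turn to the glassy phase $m<1$,} where we need $P_n(y)$ for $\sqrt{2n}-y$ of order one. For $y<\sqrt{2n}$ define positive numbers $h,c,s,\Lambda$ by
\begin{equation}\label{param}
y=h-c,\qquad h^2+2hc=2n,\qquad s=\sqrt{c(c+2h)},\qquad\Lambda=cs .
\end{equation}
They are uniquely determined, since $y=3h/2-n/h$ increases from $-\infty$ to $\sqrt{2n}$ for $0<h<\sqrt{2n}$. We have $-dy/dc=(c+2h)/(c+h)\in[1,2]$ and $c+2h\ge\sqrt n$. Hence for $y\le\sqrt{2n}-\epsilon$,
\begin{equation}\label{large}
c\ge\epsilon/2,\qquad \Lambda\ge c^{3/2}n^{1/4}.
\end{equation}

\medskip\noindent{\bf Lemma 2.} {\it Fix $\epsilon>0$. For all sufficiently large $n$ and all $y\le\sqrt{2n}-\epsilon$,
\begin{equation}\label{pressure}
\frac{P_n'(y)}{P_n(y)}=c^2h+\frac{s-c}{2}+\frac{c\,[h^2+2ch+4c^2-2s(2c+h)]}{8s^4}+O\Big(\frac1{c\Lambda}\Big),
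\end{equation}
with an implied constant depending only on $\epsilon$.}
\medskip

The proof uses the hard-wall loop equation of~\cite{BEMN}. Evaluating it at the zero of its linear coefficient, subtracting that value, and bounding the quotient by the maximum principle are devices also used in~\cite{Duan}. The saving lies in the derivation of the moment bound (\ref{sharp}).

Until the end of the proof of Lemma 2, averages and $L^k$ norms $\|\cdot\|_k$ are conditional on $\lambda_{\max}\le y$, and constants $C$ depend only on $\epsilon$. The distances $0<x_1<\dots<x_n$ from the eigenvalues to $y$ have density proportional to $\prod_{i<j}(x_j-x_i)\prod_ie^{-(x_i-y)^2/2}$. The Poincar\'e inequality (b) applies to it. Differentiating its normalization gives $P_n'/P_n=\av T$, where $T=\sum_i(x_i-y)$.

For ${\rm Re}\,z>0$ put
\[
G(z)=\sum_i\frac1{x_i+z},\qquad \sigma(z)=\sqrt z\sqrt{z+2h},\qquad g(z)=z+y-(z-c)\frac{\sigma(z)}z,
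\]
\[
\Delta=G-g,\qquad Q=z(\Delta^2-G').
\]
The function $g$ is the Stieltjes transform of the Dean-Majumdar density~\cite{DM}, but we only need two identities, which follow directly from (\ref{param}):
\begin{equation}\label{gid}
z\,[g^2-2(z+y)g+2n]=2c^2h,\qquad zg'=z-\sigma+(z-c)h/\sigma .
\end{equation}
Let $\phi(x)=x/(x+z)$, and let $F$ be a smooth bounded function of the $x_i$ with bounded gradient. Integration by parts gives $\av{FU}=-\av{\sum_i\phi(x_i)\partial_iF}$, where
\[
U=\sum_i\phi'(x_i)+\sum_{i<j}\frac{\phi(x_i)-\phi(x_j)}{x_i-x_j}-\sum_i(x_i-y)\phi(x_i)
=\frac z2\,[G^2-G'-2(z+y)G+2n]-T .
\]
There are no boundary terms, since $\phi(0)=0$ and the density vanishes at collisions. By (\ref{gid}), $U=\frac12Q-(z-c)\sigma\Delta+c^2h-T$. Taking $z=c$ and $F=1$ we get
\begin{equation}\label{loop1}
P_n'/P_n=c^2h+\tfrac12\av{Q(c)} .
\end{equation}
For a function of $z$ write $\widehat Q(z)=(Q(z)-Q(c))/(z-c)$. Subtracting the identities at $z$ and at $c$ removes $T$ and leaves
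\begin{equation}\label{loop2}
\sigma(z)\av{\Delta(z)F}=\frac12\av{\widehat Q(z)F}-\av{\sum_i\frac{x_i\,\partial_iF}{(x_i+z)(x_i+c)}} .
\end{equation}

We work in the disc $D=\{|z-c|\le c/2\}$, where $|x+z|\ge(x+c)/2$ for $x\ge0$. Put $A=\sum_ic^2/(x_i+c)^2$ and $X=c\max_D|\av\Delta|$. Since $c\ge\epsilon/2$, for $z\in D$ we have
\begin{equation}\label{elem}
|\sigma|\ge s/2,\qquad c^2|G'|\le4A,\qquad|\nabla(cG)|\le C\sqrt A,\qquad|\nabla\sqrt A|\le C,\qquad\av A\le\Lambda+2X .
\end{equation}
The last bound follows from $A=-c^2G'(c)$, from $-cg'(c)=s-c$, and from Cauchy's estimate for $\av{\Delta'(c)}$.

First we bound the mean of $\Delta$. The Poincar\'e inequality and (\ref{elem}) give $c|\av Q|\le C(X^2+\av A)$ on $D$. By the maximum principle, $\max_D|\langle\widehat Q\rangle|\le(4/c)\max_D|\av Q|$. So (\ref{loop2}) with $F=1$ gives, for a constant $C_0$,
\[
X\le C_0\,(1+X^2/\Lambda).
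\]
By (\ref{large}), for large $n$ we have $\Lambda>4C_0^2$ throughout $y\le\sqrt{2n}-\epsilon$, and then $X\ne2C_0$. Moreover $|G|\le2n/c$ and $|g|=|h-(z-c)(\sqrt{1+2h/z}-1)|\le3h\le3n/c$ on $D$, so $X\le5n$. As $y\to-\infty$ at fixed $n$ we have $\Lambda\to\infty$, and the displayed inequality forces $X<2C_0$. Since $X$ is continuous in $y$, it follows that $X<2C_0$ for all $y\le\sqrt{2n}-\epsilon$.

Next we bound the fluctuations. For a real centred $F$, the Poincar\'e inequality applied to $F^{k/2}$ reads $\|F\|_k^k\le\|F\|_{k/2}^k+\frac{k^2}4\|F\|_k^{k-2}\|\nabla F\|_k^2$. Taking $k=4$ and then $k=8$ gives $\|F\|_8\le C\|\nabla F\|_8$. Apply this, after centring, to $\sqrt A$ and then to the real and imaginary parts of $c\Delta$. With (\ref{elem}) and $X\le C$ we obtain the rough bounds
\[
\|A\|_4\le C\Lambda,\qquad\|c\Delta(z)\|_8\le C\sqrt\Lambda,\qquad\|cQ(z)\|_4\le C\Lambda\qquad(z\in D).
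\]
Now test the loop equation against a power of the unknown, in the spirit of~\cite{BMP}. For $z\in\partial D$ take $F=c^3\Delta(z)\overline{\Delta(z)}^{\,2}$ in (\ref{loop2}), and put $v=\|c\Delta(z)\|_4$. Here $\|\widehat Q(z)\|_4\le C\Lambda/c^2$, and the sum in (\ref{loop2}) has modulus at most $CA|c\Delta(z)|^2/c^2$. Multiplying by $c^2$ and using H\"older's inequality we find $\Lambda v^4\le C\Lambda(v^3+v^2)$, that is, $v\le C$. Cauchy's integral formula then gives
\begin{equation}\label{sharp}
\|\Delta^{(j)}(z)\|_4\le Cc^{-j-1}\qquad(0\le j\le3,\ |z-c|\le c/4).
\end{equation}

It remains to evaluate (\ref{loop1}). Write $Q=-zg'+R$ with $R=z(\Delta^2-\Delta')$. On the smaller disc (\ref{sharp}) gives $\|R'\|_2\le C/c^2$, hence $\|\widehat R\|_2\le C/c^2$. By (\ref{gid}), equation (\ref{loop2}) becomes
\begin{equation}\label{loop3}
\av{(\Delta-b)F}=-\frac1\sigma\av{\sum_i\frac{x_i\,\partial_iF}{(x_i+z)(x_i+c)}}+O\Big(\frac{\|F\|_2}{c\Lambda}\Big),\qquad b(z)=\frac{\widehat\sigma-1-h/\sigma}{2\sigma}.
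\end{equation}
From $\sigma(c)=s$, $\sigma'(c)=(c+h)/s$ and $\sigma''(c)=-h^2/s^3$ we compute
\[
b(c)=\frac{c-s}{2s^2},\qquad b'(c)=\frac{h^2-2c^2+2s(c+h)}{4s^4}.
\]
The choice $F=1$ gives $\av\Delta=b+O(1/(c\Lambda))$ on the smaller disc, and so $\av{\Delta'(c)}=b'(c)+O(1/(c^2\Lambda))$. For the choice $z=c$, $F=\Delta(c)$ we note that, by (\ref{sharp}),
\[
\av{\sum_i\frac{x_i}{(x_i+c)^4}}=\frac16\av{(zG)'''(c)}=\frac16(zg)'''(c)+O(c^{-3})=\frac{h^2}{2s^3}+O(c^{-3}).
\]
Thus (\ref{loop3}) gives $\av{\Delta(c)^2}=b(c)^2+h^2/(2s^4)+O(1/(c^2\Lambda))$. Substituting in $\av{Q(c)}=s-c+c\av{\Delta(c)^2-\Delta'(c)}$ and then in (\ref{loop1}) proves Lemma 2.

The rest of (ii) is calculus. Put $w=h^2/(2n)$ and $t=c/s$, so that
\[
t^2=\frac{1-w}{1+3w},\qquad y=\sqrt{\frac n{2w}}\,(3w-1),\qquad s^2=\frac{8nt^2}{(1-t^2)(1+3t^2)},\qquad
\frac{c\,dy}{s^2}=\frac{dw}{2w}=\frac{-4t\,dt}{(1-t^2)(1+3t^2)} .
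\]
The three explicit terms of (\ref{pressure}), multiplied by $dy$, are
\[
\frac{n^2(1-w)^2(1+3w)}{4w^2}\,dw,\qquad\frac{-16nt^2\,dt}{(1-t)(1+t)^2(1+3t^2)^2},\qquad\frac{13t^3+t^2+3t-1}{8t(1+t)(1+3t^2)}\,dt .
\]
They have the primitives
\begin{align*}
L_0&=\frac{n^2}4\Big[\ln w-\frac1w-5w+\frac32w^2+\frac92\Big],\\
L_1&=-n\Big[\frac14\ln\frac{(1+t)^3}{(1-t)(1+3t^2)}-\frac1{2(1+t)}-\frac{1+3t}{2(1+3t^2)}+1\Big],\\
L_2&=-\frac18\ln t+\frac12\ln(1+t)+\frac1{12}\ln(1+3t^2).
\end{align*}
By (\ref{large}), the error in (\ref{pressure}) has integral $O(n^{-1/4})$ over the whole half-line $y\le\sqrt{2n}-\epsilon$. We may therefore fix the constant of integration by a Selberg integral at the far end, as in~\cite{DIK,Duan}. Let $y\to-\infty$ at fixed $n$, so that $w\to0$ and $1-t\sim2w$. Rescaling the $x_i$ by $|y|$ gives $P_n(y)\sim B_ne^{-ny^2/2}|y|^{-n(n+1)/2}$, and therefore
\[
\ln P_n-L_0-L_1-L_2\ \to\ \gamma_n:=\ln B_n-\frac{n(n+1)}4\ln\frac n2+\frac{3n^2}8+\frac n4-\frac23\ln2 .
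\]
In terms of the Barnes function, $B_n=(2\pi)^{-n/2}\,\mathsf G(\frac n2+1)\mathsf G(\frac{n+3}2)/\mathsf G(\frac32)$. The classical formulae~\cite{Barnes}
\[
\ln\mathsf G(1+z)=\Big(\frac{z^2}2-\frac1{12}\Big)\ln z-\frac{3z^2}4+\frac z2\ln2\pi+\zeta'(-1)+o(1),\qquad
\ln\mathsf G\Big(\frac32\Big)=\frac{\ln2}{24}+\frac{\ln\pi}4+\frac32\zeta'(-1)
\]
evaluate $\gamma_n$ for large $n$. We conclude that, uniformly in $y\le\sqrt{2n}-\epsilon$,
\begin{equation}\label{wall}
\ln P_n(y)=L_0+L_1+L_2-\frac1{24}\ln n-\frac5{12}\ln2+\frac12\zeta'(-1)+o(1).
\end{equation}

Now set $y=\sqrt{2n}-\sqrt2\,r$, with $r$ in a compact subset of $(0,\infty)$, and $\alpha=r/\sqrt n$. Then $1-w=\alpha-\frac38\alpha^2+O(\alpha^3)$ and $t^2=\alpha/4+O(\alpha^2)$. Hence, uniformly in $r$,
\begin{align*}
L_0&=-n^2\big[\tfrac13(1-w)^3+\tfrac5{16}(1-w)^4\big]+o(1)=-\tfrac13\sqrt n\,r^3+\tfrac1{16}r^4+o(1),\\
L_1&=-n\big[\tfrac{16}3t^3-4t^4\big]+o(1)=-\tfrac23n^{1/4}r^{3/2}+\tfrac14r^2+o(1),\\
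L_2&=-\tfrac1{16}\ln(\alpha/4)+o(1).
\end{align*}
Also $\ln W=2ur\sqrt N-u-r^2+o(1)$, and Lemma 2 gives $\sqrt2P_n'/P_n\sim r^2\sqrt n$. The integrand of (\ref{exact}) in the variable $r$ thus satisfies
\begin{align*}
\ln\big(\sqrt2\,WP_n'\big)&=\Phi_N(r)+o(1),\\
\Phi_N(r)&=\sqrt N\Big(2ur-\frac{r^3}3\Big)-\frac23N^{1/4}r^{3/2}+\frac{r^4}{16}-\frac{3r^2}4-u+\frac{31}{16}\ln r+\frac{47}{96}\ln N-\frac7{24}\ln2+\frac{\zeta'(-1)}2 .
\end{align*}
Put $r_0=\sqrt{2u}$. For each fixed $x$ we have $\Phi_N(r_0+xN^{-1/4})-\Phi_N(r_0)\to-r_0x^2-\sqrt{r_0}\,x$. The exact integrand is log-concave in $x$ on the whole line, so Lemma 1 gives
\[
\Nm\sim2e^{N\Sigma(m)+\Phi_N(r_0)}N^{-1/4}\int e^{-r_0x^2-\sqrt{r_0}\,x}dx
=2\sqrt{\frac\pi{r_0}}\;N^{-1/4}\,e^{N\Sigma(m)+\Phi_N(r_0)+1/4}.
\]
Since $\frac14u^2-\frac52u+\frac14=-2+2m+\frac14m^2$, the right side is exactly $e^{S_N}$. This proves (ii).

{\it In the critical region} $m=1+\delta N^{-1/3}$ we have $N\Sigma(m)\to-\delta^3/3$. Put $y=\sqrt{2N}+x/(\sqrt2N^{1/6})$ and $\Pi_N(x)=P_n(y)$. By (d), $\Pi_N\to\mathcal F_1$ pointwise, the difference between $n$ and $N$ being negligible on this scale. The functions $\ln\Pi_N$ are concave and their limit is differentiable, so their derivatives converge, and $\Pi_N'\to\mathcal F_1'$ pointwise. Formula (\ref{exact}) now reads
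\[
\Nm=a_Ne^{N\Sigma(m)}\int e^{\delta x-x^2/(4N^{1/3})}\,\Pi_N'(x)\,dx ,
\]
and Lemma 1 gives (\ref{shape}). The proof of the theorem is complete.

We add two checks on the limiting shape, neither of which was used above. First, by (d) and the standard estimate $q={\rm Ai}+O(e^{-4x^{3/2}/3})$, the function $2\mathcal F_1'/{\rm Ai}-1$ and its first two derivatives are $O(e^{-x})$ at $+\infty$. Since $\int e^{\delta x}{\rm Ai}(x)\,dx=e^{\delta^3/3}$ for $\delta>0$, we get $\mathcal N(\delta)=1+O(e^{-\delta})$ as $\delta\to+\infty$, in agreement with (i). On the other hand, the Airy expansion shows that $H=\ln(2\mathcal F_1')$ has the twice differentiable expansion
\[
H(x)=-\tfrac23x^{3/2}-\tfrac14\ln x-\ln(2\sqrt\pi)-\tfrac5{48}x^{-3/2}+O(x^{-3}).
\]
At the saddle point $\delta=-H'(x)=\sqrt x+1/(4x)+O(x^{-5/2})$, and the Gaussian approximation to (\ref{shape}) equals
\[
\sqrt{\frac{2\pi}{-H''(x)}}\;e^{H(x)+\delta x-\delta^3/3}=1+\Big(\frac14-\frac5{48}-\frac1{16}\Big)x^{-3/2}+O(x^{-3})=1+\frac{1+o(1)}{12\,\delta^3}.
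\]
It is therefore close to $\mathcal N(\delta)$ for large $\delta$, but not equal to it.

Second, for $\delta<0$ integration by parts gives $\mathcal N(\delta)=2|\delta|e^{-\delta^3/3}\int e^{\delta x}\mathcal F_1(x)\,dx$. Insert the known tail~\cite{BBD}
\[
\ln\mathcal F_1(-x)=-\frac{x^3}{24}-\frac{x^{3/2}}{3\sqrt2}-\frac{\ln x}{16}-\frac{11}{48}\ln2+\frac{\zeta'(-1)}2+o(1),\qquad x\to+\infty,
\]
and apply Lemma 1 around $-\sqrt{8|\delta|}$ on the scale $|\delta|^{-1/4}$. As $\delta\to-\infty$ this yields
\[
\ln\mathcal N(\delta)=\frac{|\delta|^3}3+\frac{4\sqrt2}3|\delta|^{3/2}-\frac23(2|\delta|)^{3/4}+\frac{23}{32}\ln|\delta|+\frac14+\kappa+o(1),
\]
which matches (\ref{SN}) term by term at $u=|\delta|N^{-1/3}$.

To summarize, the mean number of minima of (\ref{model}) has been found up to a factor $1+o(1)$ at every fixed $\mu\ne\mu_c$ and at every fixed point of the critical window. The simple phase follows from the signed count, the critical region from weak convergence to the Tracy-Widom law, and the glassy phase from one loop equation. The estimates that make these three steps rigorous all come from the log-concavity of the eigenvalue density.

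\begin{thebibliography}{99}
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009), Ch.~6.
\bibitem{F04} Y. V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004).
\bibitem{BD} A. J. Bray and D. S. Dean, Phys. Rev. Lett. {\bf 98}, 150201 (2007).
\bibitem{FW} Y. V. Fyodorov and I. Williams, J. Stat. Phys. {\bf 129}, 1081 (2007).
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Comm. Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{F13} Y. V. Fyodorov, {\it High-dimensional random fields and random matrix theory}, arXiv:1307.2379.
\bibitem{FN} Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. {\bf 109}, 167203 (2012); preprint arXiv:1207.6790.
\bibitem{BEMN} G. Borot, B. Eynard, S. N. Majumdar and C. Nadal, J. Stat. Mech. P11024 (2011).
\bibitem{BN} G. Borot and C. Nadal, arXiv:1111.2761.
\bibitem{BCNS} D. Belius, J. \v Cern\'y, S. Nakajima and M. Schmidt, {\it Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field}, arXiv:2104.06345.
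\bibitem{XZ} H. Xu and Q. Zeng, {\it Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields}, arXiv:2210.15254.
\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. {\bf 317}, 447 (2013).
\bibitem{Duan} X. Duan, {\it Tail asymptotics of the Tracy-Widom $\beta$ distribution to all orders}, arXiv:2612.41254.
\bibitem{LZ} J. Liu and L. Zhang, {\it Large-gap asymptotics for $\beta$-ensembles}, arXiv:2612.43767.
\bibitem{Mehta} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004), Chs.~3 and 17.
\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34}, 335 (1973).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366 (1976).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010), Sec.~2.3.
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 177}, 727 (1996).
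\bibitem{HM} S. P. Hastings and J. B. McLeod, Arch. Rational Mech. Anal. {\bf 73}, 31 (1980).
\bibitem{BKM} J. Baslingker, M. Krishnapur and M. Madiman, {\it Log-concavity in one-dimensional Coulomb gases and related ensembles}, arXiv:2412.15116.
\bibitem{DM} D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. {\bf 97}, 160201 (2006).
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. {\bf 390}, 1017 (2022).
\bibitem{DIK} P. Deift, A. Its and I. Krasovsky, Commun. Math. Phys. {\bf 278}, 643 (2008).
\bibitem{Barnes} E. W. Barnes, Quart. J. Pure Appl. Math. {\bf 31}, 264 (1900).
\bibitem{BBD} J. Baik, R. Buckingham and J. DiFranco, Commun. Math. Phys. {\bf 280}, 463 (2008).
\end{thebibliography}

\end{document}
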